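# Faster Exact Algorithms for Unrelated Parallel Machine Scheduling with Weighted Completion Time and Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case complexity of scheduling $n$ jobs optimally and without preemption on $m$ unrelated parallel machines. For the total weighted completion time (TWCT) with arbitrary integer data, the standard bound is $O^*(3^n)$. It was recently lowered to $O(2.755^n)$ for identical machines. We solve the problem on any number of unrelated machines with $O(m(1+\sqrt2)^n)=O(m\cdot2.415^n)$ arithmetic operations, by covering the subset recursion with Monge matrices. We then give an $O^*(2.92^n)$ algorithm for arbitrary explicitly given piecewise linear completion costs, with time windows and idle time allowed. This includes weighted earliness/tardiness and weighted tardiness. For the latter, improving on $3^n$ was open even on identical machines. Finally, for each fixed $m\ge2$ and arbitrary weights, we solve TWCT with $2^{(1-1/(2m))n}$ operations times a polynomial in the planning horizon whose degree depends on $m$. All three algorithms are deterministic.

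**Keywords:** unrelated parallel machines; weighted completion time; weighted tardiness; earliness/tardiness; exact exponential algorithm; Monge matrix.

---

## 1. Introduction

This paper lowers the worst-case cost of solving the basic min-sum scheduling problems on unrelated parallel machines. Mathematical programming handles large test instances of some of these problems. The guarantees that hold for every instance, however, still come from dynamic programming over all subsets of the jobs.

In the problem *Rm-TWCT*, or $R//\sum_jw_jC_j$, each job $j\in J=\{1,\dots,n\}$ must be processed without interruption on one of $m$ machines. It requires a positive integer time $p_{jk}$ on machine $k$ and has a non-negative integer weight $w_j$. A machine handles one job at a time, starting from time zero, and the weighted sum of the completion times $C_j$ is to be minimized. The problem is $\mathcal{NP}$-hard on two identical machines (Bruno et al., 1974). We write *Rm-TWT* and *Rm-TWET* for its counterparts with the total weighted tardiness and total weighted earliness/tardiness objectives. Except in Section 4, $m$ is part of the input.

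Let $f_k(S)$ be the optimal cost of the job set $S$ on machine $k$, and let $g_k(U)$ be the optimal cost of $U$ on the first $k$ machines. Then

$$g_1=f_1,\qquad g_k(U)=\min_{V\subseteq U}\{g_{k-1}(V)+f_k(U\setminus V)\}. \tag{1}$$

There are $3^n$ pairs $V\subseteq U$. This count is the source of the $O^*(3^n)$ bounds of Lenté et al. (2014), where $O^*$ hides a polynomial in the input length. Short processing times permit a second approach. Adding one job at a time and recording the current load takes $2^n$ operations times a polynomial in $m$, $n$ and the planning horizon $H$. We improve on both bounds.

Our starting point is the exact formulation of Bülbül and Şen (2017). They prove it correct by showing that the cost of placing unit-length pieces of jobs in time periods forms a Monge matrix. The size of that matrix depends on the processing times. We use the same algebraic form, a time multiplied by a weight plus separable terms, with rows and columns indexed by *sets of jobs*. It arises because the two parts of a machine schedule that has been cut in two interact only through the time of the cut. Three ways of choosing cuts give three results.

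- *Rm-TWCT* is solved with $O(m(1+\sqrt2)^n)$ operations (Theorem 2.1).
- Every problem with explicitly given piecewise linear completion costs is solved in $O^*(2.92^n)$ time (Theorem 3.1). This covers *Rm-TWT* and *Rm-TWET*, also with release dates and deadlines.
- For fixed $m\ge2$, *Rm-TWCT* is solved with $O(2^{(1-1/(2m))n}H^c)$ operations, where $c$ depends only on $m$ (Theorem 4.1 and Corollary 4.1).

An operation is an arithmetic step, a comparison or a table access on integers whose length is linear in that of the input. The first two results matter when the numbers are large, and the third when the processing times are short. The results are theoretical, and we report no computations.

We now place these results in the literature. Practical exact methods for *Rm-TWCT* include branch-and-price (Chen and Powell, 1999), convex quadratic integer programming (Skutella, 2001; Plateau and Rios-Solis, 2010), and the Benders decomposition of Bülbül and Şen (2017). Şen and Bülbül (2015) use the same decomposition to obtain lower bounds for *Rm-TWT* and *Rm-TWET*. These methods are assessed by experiment. On a fixed number of identical machines, TWCT is solvable in pseudo-polynomial time (Lawler and Moore, 1969; Hermelin et al., 2025). Those algorithms need a job order that is optimal on every machine, and unrelated machines have no such order in general.

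The closest work is that of Dhar et al. (2026), who solve TWCT on identical machines in $O(2.755^n)$ time. They split the common job order in the middle and join the halves by linear optimization queries. They also shorten (1) by always removing a machine with few jobs. We build on both ideas. In our algorithm only one machine is split at a time, at a position that depends on the set of jobs already scheduled. This removes the need for a common order. Theorem 2.1 improves their bounds for every $m\ge5$, while their specialized algorithms remain faster for up to four identical machines. Dhar et al. ask whether $3^n$ can also be beaten for total tardiness and total weighted tardiness on identical machines. Theorem 3.1 answers both questions affirmatively.

Fast subset convolution evaluates (1) in $2^n$ time multiplied by a pseudo-polynomial factor (Björklund et al., 2007). Bounds below $2^n$ are known for bin packing with a fixed number of bins (Nederlof et al., 2023) and for single-machine total completion time with precedence constraints (Cygan et al., 2014). On two machines, TWCT is a binary quadratic problem, so the algorithm of Williams (2005) beats $2^n$ when all data are small. We know of no earlier bound below $2^n$ for *Rm-TWCT* with $m\ge3$. Finally, the Exponential Time Hypothesis excludes a running time of $O^*(2^{o(n)})$ (Jansen et al., 2016).

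Section 2 treats *Rm-TWCT*, Section 3 piecewise linear costs, and Section 4 a fixed number of machines. We conclude in Section 5. Two technical proofs and a pseudo-code appear in the appendices.

## 2. An Exact Algorithm for *Rm-TWCT*

We speed up a single stage of (1). Fix a machine $k$ and omit its index. Re-index the jobs in its weighted shortest processing time (WSPT) order, so that $w_1/p_1\ge\dots\ge w_n/p_n$. Write $p(S)=\sum_{j\in S}p_j$ and $w(S)=\sum_{j\in S}w_j$.

The WSPT order is optimal for every job set (Smith, 1956), so $f(S)=\sum_{i,j\in S,\,i\le j}p_iw_j$. Hence, if every job of $A$ precedes every job of $B$, then

$$f(A\cup B)=f(A)+f(B)+p(A)\,w(B). \tag{2}$$

Expressions of this form can be minimized without inspecting every pair.

**Lemma 2.1** *Let $t_1\le\dots\le t_{N_1}$ and $\lambda_1\ge\dots\ge\lambda_{N_2}$, and let $c_i$ and $\mu_j$ be arbitrary numbers. All row minima and all column minima of the matrix $e_{ij}=c_i+\mu_j+t_i\lambda_j$ can be found with $O(N_1+N_2)$ operations.*

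**Proof.** For $i<i'$ and $j<j'$,

$$e_{ij}+e_{i'j'}-e_{ij'}-e_{i'j}=(t_i-t_{i'})(\lambda_j-\lambda_{j'})\le0.$$

Thus the matrix and its transpose are Monge. The algorithm of Aggarwal et al. (1987) finds the row minima of a Monge matrix in time linear in the number of rows plus columns, given constant-time access to its entries. □

### 2.1 Covering the Recursion with Monge Matrices

For each $M\subseteq J$ define

$$M^-=\{j\in M: j\le n-|M|\},\qquad M^+=\{j\in J\setminus M: j\ge n-|M|\}.$$

These sets are disjoint, and every job of $M^-$ precedes every job of $M^+$. We regard $M$ as the set of jobs scheduled when the current machine reaches its cut. The next two lemmas show that every pair in (1) has such a cut, and that few subsets have to be listed.

**Lemma 2.2** *For all $V\subseteq U\subseteq J$ there are $M\subseteq J$, $A\subseteq M^-$ and $B\subseteq M^+$ with $V=M\setminus A$ and $U=M\cup B$.*

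**Proof.** For $0\le i\le n$, let $M_i=V\cup(U\cap\{1,\dots,i\})$ and $\psi(i)=|M_i|+i$. Then $\psi(0)\le n\le\psi(n)$, and $\psi$ rises by one or two at each step.

Take the largest $i$ with $\psi(i)\le n$, and put $M=M_i$. We have $\psi(i)\in\{n-1,n\}$, which means that $i\le n-|M|\le i+1$. The jobs of $A=M\setminus V$ have indices at most $i$, so they lie in $M^-$. The jobs of $B=U\setminus M$ have indices at least $i+1$, so they lie in $M^+$. □

**Lemma 2.3** $\displaystyle\sum_{M\subseteq J}\big(2^{|M^-|}+2^{|M^+|}\big)\le3(1+\sqrt2)^n.$

**Proof.** Let $\ell=n-|M|$ and $i=|M^-|$. There are $|M|$ indices greater than $\ell$, and $|M|-i$ of them belong to $M$. Exactly $i$ of them therefore lie outside $M$. It follows that $|M^+|\le i+1$, and that exactly $\binom{\ell}{i}\binom{n-\ell}{i}$ sets $M$ have the parameters $\ell$ and $i$. The sum is thus at most $3D_n$, where

$$D_n=\sum_{\ell=0}^n\sum_{i\ge0}\binom{\ell}{i}\binom{n-\ell}{i}2^i.$$

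Since $\sum_\ell\binom{\ell}{i}\xi^\ell=\xi^i/(1-\xi)^{i+1}$,

$$\sum_{n\ge0}D_n\xi^n=\sum_{i\ge0}\frac{2^i\xi^{2i}}{(1-\xi)^{2i+2}}=\frac1{1-2\xi-\xi^2}.$$

Hence $D_0=1$, $D_1=2$ and $D_n=2D_{n-1}+D_{n-2}$. Induction gives $D_n\le(1+\sqrt2)^n$. □

The growth rate $1+\sqrt2$ also occurs in the rectangle decomposition of the set disjointness matrix by Jukna and Sergeev (2013). Here the rectangles must in addition respect the WSPT order, so that (2) applies on each of them.

**Theorem 2.1** *Rm-TWCT can be solved with $O(m(1+\sqrt2)^n)$ operations while storing $O(m2^n)$ numbers.*

**Proof.** Suppose that $g_{k-1}$ is known. We tabulate $p(S)$, $w(S)$ and $f(S)$ for machine $k$ with $O(n2^n)$ operations. For each $M\subseteq J$, consider the matrix with rows $A\subseteq M^-$, columns $B\subseteq M^+$ and entries

$$e^M_{AB}=\big[g_{k-1}(M\setminus A)+f(A)\big]+f(B)+p(A)\,w(B). \tag{3}$$

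By (2), this entry is the term of (1) with $V=M\setminus A$ and $U=M\cup B$. By Lemma 2.2, every term of (1) occurs in one of these matrices. Therefore $g_k(U)$ is the smallest column minimum over all pairs $(M,B)$ with $M\cup B=U$.

The rows can be listed in non-decreasing order of $p(A)$ with $O(2^{|M^-|})$ operations. To do so, add the jobs one at a time and merge the current list with its shifted copy (Horowitz and Sahni, 1974). The columns are listed in non-increasing order of $w(B)$ in the same way. Lemma 2.1 then gives all column minima with $O(2^{|M^-|}+2^{|M^+|})$ operations.

By Lemma 2.3, the stage takes $O((1+\sqrt2)^n+n2^n)=O((1+\sqrt2)^n)$ operations. The optimal value is $g_m(J)$. Tracing (1) backwards through the stored tables recovers an optimal assignment with $O(mn2^n)$ further operations. □

Each stage uses the data of one machine only, so the theorem also holds for machine-dependent weights. Appendix C gives the pseudo-code.

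## 3. Solving Problems with Piecewise Linear Costs

With due dates, the optimal sequence on a machine is no longer inherited from one fixed order, and (2) fails. We replace the linear cost of the second part of a schedule by a piecewise linear function of its start time.

The problem *Rm-PL* is defined as follows. A *segment* is an affine function $t\mapsto\lambda t+\mu$ with integer coefficients, restricted to a closed interval with integer endpoints. The input consists of the processing times, an integer horizon $H$ written in binary, and a list of segments for each pair $(j,k)$. The intervals in this list lie in $[p_{jk},H]$.

The cost $c_{jk}(t)$ of completing job $j$ on machine $k$ at time $t$ is the least value at $t$ of a segment in its list. It is $\infty$ if no interval contains $t$. Idle time is allowed, and the total cost is to be minimized. The costs need not be monotone, convex or continuous. We denote the total number of segments by $q$.

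### 3.1 Cells and Their Cost Functions

Let $D$ consist of $0$, $H$ and all segment endpoints. A *cell* is a triple $(k,a,b)$ with $a<b$ in $D$, and represents the interval $[a,b]$ on machine $k$. A cell is *packed* if its jobs form a left run $A$ and a right run $B$. Here $A$ is processed without idle time from $a$ onward, and $B$ is processed without idle time up to $b$. Either run may be empty.

**Lemma 3.1** *A feasible instance of Rm-PL has an optimal schedule in which the interval $[0,H]$ on each machine is divided into packed cells, with every job inside one cell.*

**Proof.** Fix an assignment, a sequence on each machine and one segment for each job. Finding the best completion times is then a linear program over a polytope. Take an optimal vertex for the best of these finitely many choices.

Every maximal run of jobs without idle time has a completion time in $D$. Otherwise the run could be shifted slightly in both directions, which is impossible at a vertex.

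Cut each machine at all points of $D$ that are not interior to the processing of a job. Consider consecutive cuts $a<b$. A maximal run between them that neither starts at $a$ nor ends at $b$ is a maximal run of the whole machine. It has a completion time in $D\cap(a,b)$, which would be another cut. So no such run exists, and the cell is packed. □

Fix a machine and omit its index. For an integer $t\in[0,H]$, let $F(S,t)$ be the least cost of processing $S$ without idle time from $t$ onward. Set $F(S,t)=\infty$ for all other $t$. For every $0\le i\le|S|$,

$$F(S,t)=\min_{A\subseteq S,\ |A|=i}\{F(A,t)+F(S\setminus A,\,t+p(A))\}. \tag{4}$$

Although $S$ has $|S|!$ sequences, the function $F(S,\cdot)$ has only singly exponentially many pieces.

**Lemma 3.2** *There is a quantity $\Gamma=2^{O(\log^2(2n))}q^{O(1)}$ with the following property. For every $S$, the function $F(S,\cdot)$ on the integers is described by at most $4^{|S|}\Gamma$ segments with disjoint intervals. These can be computed with at most $4^{|S|}\Gamma$ operations.*

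The proof halves $S$ repeatedly in (4) and is given in Appendix A.

Next we extend Lemma 2.1 from lines to segments. A point $(t,c)$ is *compatible* with a segment $\lambda t+\mu$ if the interval of the segment contains $t$. The *value* of the pair is then $c+\lambda t+\mu$.

**Lemma 3.3** *Given $N$ points and segments in total, $O(N\log^2(2N))$ operations suffice to find a compatible partner of least value for every point and every segment that has one.*

**Proof.** Sort the points by $t$ and build a balanced binary tree on them. The points compatible with a segment are consecutive, so they form the leaves of $O(\log(2N))$ subtrees. Attach the segment to the roots of these subtrees.

At each node, all attached segments are compatible with all points below it. Sort those segments by slope and apply Lemma 2.1. Each point and each segment takes part at $O(\log(2N))$ nodes. □

### 3.2 Adding One Cell

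We cut the longer run of a cell after $i$ jobs. The part before the cut is described by a point, and the remainder by segments. Lemma 3.2 makes the remainder more expensive, so the cut must be placed with care. The following estimate, proved in Appendix B, provides a suitable position. Throughout, $\gamma=2.919$.

**Lemma 3.4** *Let $x,z,\alpha,\beta$ be non-negative integers with sum $n$, and put $s=\alpha+\beta$. Suppose that $\beta\le\alpha$, $x\le z$ and $s\le z$. Then some $i\in\{0,\dots,\alpha\}$ satisfies*

$$X_i:=\binom{n}{x,\ i,\ s-i+z}\le2\gamma^n,\qquad Y_i:=4^{\alpha-i}\binom{n}{x+i,\ \alpha-i,\ \beta,\ z}\le\gamma^n.$$

**Proposition 3.1** *Fix a machine, integers $0\le a<b\le H$, and non-negative integers $v,\alpha,\beta$ with $\alpha+\beta\le v$ and $v+\alpha+\beta\le n$. Let $g$ be a table on the $v$-element subsets of $J$, with infinite entries allowed. Then the table*

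$$g'(U)=\min\big\{g(V)+F(A,a)+F(B,b-p(B))\big\},\qquad |U|=v+\alpha+\beta, \tag{5}$$

*can be computed with $\gamma^n2^{O(\log^2(2n))}q^{O(1)}$ operations. The minimum is over all partitions of $U$ into $V,A,B$ of sizes $v,\alpha,\beta$ with $p(A)+p(B)\le b-a$.*

**Proof.** We may assume that $\alpha\ge\beta$. Otherwise reverse time, replacing $c_j(t)$ by $c_j(H+p_j-t)$ and $[a,b]$ by $[H-b,H-a]$. This exchanges the two runs.

We first tabulate $F(A,a)$ and $F(B,b-p(B))$ for all sets with $2^n(nq)^{O(1)}$ operations. This is the recursion of Held and Karp (1962), which removes the last job of $A$ or the first job of $B$, respectively.

Put $s=\alpha+\beta$, $r=n-v-s$, $x=\min\{v,r\}$ and $z=\max\{v,r\}$. Since $s\le v\le z$, Lemma 3.4 supplies an index $i$. By (4), we may minimize in (5) over an additional partition of $A$ into $A_1$ and $A_2$, where $|A_1|=i$ and $A_1$ is processed first.

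Associate with $A_1$ the point $(a+p(A_1),\,F(A_1,a))$. Associate with $(A_2,B)$ the segments of the function

$$t\mapsto F(A_2,t)+F(B,b-p(B)),\qquad t\le b-p(A_2)-p(B).$$

By Lemma 3.2, at most $4^{\alpha-i}\Gamma$ segments are needed. The point is compatible with one of them exactly when both runs fit into $[a,b]$ at finite cost. The value of the pair is then that cost. Points and segments of infinite value are discarded.

*Case 1: $v\le r$.* Consider each set $M$ of size $v+i$. For every partition of $M$ into $V$ and $A_1$, take the point of $A_1$ and add $g(V)$ to its second coordinate. For every disjoint pair $A_2,B\subseteq J\setminus M$ of the prescribed sizes, take its segments. Use Lemma 3.3 to find the best point for each segment, and record the value as a candidate for $g'(M\cup A_2\cup B)$.

*Case 2: $v>r$.* Consider each set $M$ of size $v+s-i$. For every partition of $M$ into $V,A_2,B$, take the segments of $(A_2,B)$ and add $g(V)$ to them. For every $A_1\subseteq J\setminus M$ of size $i$, take its point. Find the best segment for each point, and record the value as a candidate for $g'(M\cup A_1)$.

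In both cases, $M$ separates the jobs of a point from the jobs of a segment. Every candidate therefore comes from four disjoint sets $V,A_1,A_2,B$. Conversely, any four such sets of the prescribed sizes are examined for some $M$. The least candidate for $U$ is thus $g'(U)$.

In either case, the total over all $M$ is at most $X_i$ points and $Y_i\Gamma$ segments. Lemmas 3.2–3.4 give the stated running time. □

The condition $\alpha+\beta\le v$ requires that a new cell contain no more jobs than have already been placed. We ensure this by placing a largest cell first.

**Theorem 3.1** *Rm-PL can be solved in $O^*(2.92^n)$ time.*

**Proof.** We enumerate a distinguished cell $(k^*,a^*,b^*)$ and its run sizes $\alpha^*,\beta^*$. Put $s^*=\alpha^*+\beta^*$.

We first compute, for every $U$ of size $s^*$, the cheapest packing of $U$ into this cell with these run sizes. If $\alpha^*\ge\beta^*$, start from the table $F(A,a^*)$ on sets of size $\alpha^*$, and apply Proposition 3.1 with run sizes $(0,\beta^*)$. Otherwise start from $F(B,b^*-p(B))$ on sets of size $\beta^*$, and apply it with run sizes $(\alpha^*,0)$. In both cases, discard every $U$ with $p(U)>b^*-a^*$.

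Now order the pairs $(k,a)$, with $1\le k\le m$ and $a\in D$, lexicographically. Each pair has a table $G_{k,a}$ on the sets of size at least $s^*$. The entries of $G_{1,0}$ on sets of size $s^*$ are the values just computed, and all other entries are initially $\infty$. We process the pairs in order and make two kinds of updates, always keeping entrywise minima.

1. Copy $G_{k,a}$ to the next pair.
2. Take each cell $(k,a,b)$ that does not overlap the distinguished cell, each $v\ge s^*$, and all run sizes with $\alpha+\beta\le\min\{s^*,n-v\}$. Apply Proposition 3.1 to the $v$-element entries of $G_{k,a}$, and update $G_{k,b}$.

Every finite entry is the cost of a schedule in non-overlapping packed cells, so it is attainable. Conversely, take the optimal schedule of Lemma 3.1 and distinguish a cell with the most jobs. Its other cells are all admitted in the second update. Hence the least value of $G_{m,H}(J)$ over all choices is the optimum, and it is infinite exactly when the instance is infeasible. Stored minimizers give the schedule.

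The number of applications of Proposition 3.1 is polynomial in $n$, $m$ and $q$. All numbers have length linear in that of the input. The factor $2^{O(\log^2(2n))}$ is absorbed by raising $2.919$ to $2.92$. □

**Corollary 3.1** *Rm-TWT, Rm-TWET and Rm-TWCT with integer data can be solved in $O^*(2.92^n)$ time, also in the presence of release dates and deadlines.*

**Proof.** No idle time is needed after the latest release date or due date. We may therefore take $H$ to be that date, or zero if there is none, plus $\sum_j\max_kp_{jk}$. Each cost function has at most two segments. Release dates and deadlines only shorten their intervals. □

## 4. Below $2^n$ for a Fixed Number of Machines

We return to *Rm-TWCT*, fix $m\ge2$, and put $H=\max_k\sum_jp_{jk}$. When $H$ is small, we can enumerate the times of many cuts at once. The parts between the cuts then become independent and can be filled in any order. We show that, in a suitable order, the set of jobs already scheduled is partly predictable. Using the order of the parts to prune a subset recursion is in the spirit of Nederlof (2016). Short lists of admissible parts are exploited for graph coloring by Zamir (2021).

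Let $h$ be the binary entropy function, with logarithms to base two. For $Z$ binomially distributed with parameters $m$ and $\theta$, define

$$h_m=\max_{0\le\theta\le1}\mathbb E\,h(Z/m).$$

**Lemma 4.1** *We have $h_2=1/2$, and $h_m\le1-1/(2m\ln2)$ for all $m\ge2$.*

**Proof.** For $m=2$, the expectation is $2\theta(1-\theta)$. In general, Pinsker's inequality gives $h(\varphi)\le1-\frac2{\ln2}(\varphi-\frac12)^2$. Moreover,

$$\mathbb E\Big(\frac Zm-\frac12\Big)^2=\Big(\theta-\frac12\Big)^2+\frac{\theta(1-\theta)}m\ge\frac1{4m}.\qquad\square$$

Let $K\le n$. Divide the WSPT order of each machine into $K$ consecutive *blocks* of at most $2n/K$ jobs each. There are $N=mK$ blocks, and every job lies in exactly $m$ of them. For a set $Q$ of blocks, let $\varphi_j(Q)$ be the fraction of the blocks of job $j$ that belong to $Q$. Define

$$\pi_Q(U)=\prod_{j\in U}\varphi_j(Q)\prod_{j\notin U}\big(1-\varphi_j(Q)\big).$$

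This is a probability distribution on the subsets of $J$, and it does not depend on any schedule.

An assignment of the jobs to the machines selects one block for each job, namely its block on the assigned machine. Let $U(Q)$ be the set of jobs whose selected block lies in $Q$.

**Proposition 4.1** *For all $m\ge2$ and $\varepsilon>0$, there is an integer $K\ge4/\varepsilon$ with the following property. If $n\ge K$, then for every assignment the blocks can be ordered so that each initial part $Q$ of the ordering satisfies*

$$\pi_Q(U(Q))\ge2^{-(h_m+\varepsilon/2)n}. \tag{6}$$

**Proof.** Include each block in $Q$ independently with probability $\theta$. Write

$$-\log_2\pi_Q(U(Q))=\sum_j\sigma_j,$$

where $\sigma_j=-\log_2\varphi_j(Q)$ if $j\in U(Q)$, and $\sigma_j=-\log_2(1-\varphi_j(Q))$ otherwise. In either case the fraction inside the logarithm counts the selected block. Hence $0\le\sigma_j\le\log_2m$.

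By symmetry among the blocks of $j$, the conditional probability that $j\in U(Q)$, given $\varphi_j(Q)$, is $\varphi_j(Q)$. Therefore $\mathbb E\sigma_j=\mathbb E\,h(\varphi_j(Q))\le h_m$.

Adding or removing a block affects only the jobs in that block. It changes $\sum_j\sigma_j$ by at most $\Delta=(2n/K)\log_2m$. By the inequality of McDiarmid (1989), a function of $N$ independent variables with this property exceeds its mean by $u$ with probability at most $\exp(-2u^2/(N\Delta^2))$. With $u=\varepsilon n/2$, we find that (6) fails with probability at most

$$\rho=\exp\Big(-\frac{\varepsilon^2K}{8m(\log_2m)^2}\Big).$$

Now take $\theta=\ell/N$ for an integer $0\le\ell\le N$. Then $\ell$ is a most likely value of $|Q|$, so it has probability at least $1/(N+1)$. Conditioned on $|Q|=\ell$, the set $Q$ is distributed as the first $\ell$ blocks of a uniformly random ordering. Consequently, a random ordering violates (6) for some $\ell$ with probability at most $(mK+1)^2\rho$. This is less than one when $K$ is sufficiently large in terms of $m$ and $\varepsilon$. □

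**Theorem 4.1** *For every fixed $m\ge2$ and $\eta>h_m$, there is a constant $c$ such that Rm-TWCT with arbitrary weights can be solved deterministically with $O(2^{\eta n}H^c)$ operations.*

**Proof.** Decreasing $\eta$ if necessary, we may assume that it is rational. Choose a rational $\varepsilon$ with $0<\varepsilon\le\eta-h_m$, and take $K$ from Proposition 4.1. Instances with $n<K$ are solved by enumeration. Otherwise put $\tau=\lceil(\eta-\varepsilon/2)n\rceil$.

Enumerate integer cut times $0=t_{k0}\le t_{k1}\le\dots\le t_{kK}\le H$ on all machines. There are at most $(H+1)^N$ choices. A subset $S$ of the $\ell$th block of machine $k$ is *admissible* if its processing time on that machine is at most $t_{k\ell}-t_{k,\ell-1}$. Its cost when started at $t_{k,\ell-1}$ is $f_k(S)+t_{k,\ell-1}w(S)$.

For each choice of cut times, we run a forward recursion on the states $(Q,U)$, starting from $(\emptyset,\emptyset)$. A transition adds one new block to $Q$. It adds to $U$ an admissible subset of that block that is disjoint from $U$, and pays its cost. We keep the cheapest path to each generated state, and discard the state if $\pi_Q(U)<2^{-\tau}$. This test is exact, because $m^n\pi_Q(U)$ is an integer.

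Any path that uses all blocks and reaches $U=J$ describes a feasible schedule of the same cost. Conversely, take an optimal schedule in WSPT order, and let $t_{k\ell}$ be the load of the first $\ell$ blocks on machine $k$. The ordering from Proposition 4.1 gives a path of optimal cost through the states $(Q,U(Q))$. None of them is discarded, since $\tau\ge(h_m+\varepsilon/2)n$.

As $\pi_Q$ sums to one, at most $2^\tau$ sets $U$ are kept for each $Q$. Each state has at most $N2^{2n/K}\le N2^{\varepsilon n/2}$ successors. Storing the states in a balanced search tree, we use at most

$$(H+1)^N\cdot2^{N+\tau}\cdot N2^{\varepsilon n/2}\cdot n^{O(1)}$$

operations. Since $N$ is a constant and $n\le H$, this is $O(2^{\eta n}H^c)$. □

**Corollary 4.1** *For every fixed $m\ge2$, Rm-TWCT can be solved with $O(2^{(1-1/(2m))n}H^c)$ operations, where $c$ depends only on $m$. For $m=2$, the factor $1-1/(2m)$ in the exponent can be replaced by any $\eta>1/2$, with $c$ depending on $\eta$.*

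**Proof.** Combine Theorem 4.1 with Lemma 4.1, and use $\ln2<1$. □

## 5. Conclusions and Future Research

We have shown that the $3^n$ subset recursion can be improved for every explicitly given piecewise linear min-sum objective on unrelated machines. For TWCT the base falls to $1+\sqrt2$. It falls below two when the number of machines is fixed and $H=2^{o(n)}$. The algorithm of Section 2 is simple and has no polynomial overhead in $n$. The other two carry large overheads and are not proposed as practical methods.

We did not reach $O^*(2^n)$ for arbitrary data, and whether this is possible for TWCT is the main remaining question. Two others follow from the proofs. A smaller base in Lemma 3.2 would directly improve Theorem 3.1. It would also be useful to know whether the base in Corollary 4.1 can be bounded away from two independently of $m$.

## References

Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208.

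Björklund, A., Husfeldt, T., Kaski, P., and Koivisto, M. (2007). Fourier meets Möbius: fast subset convolution. In *Proceedings of STOC 2007*, pages 67–74.

Bruno, J., Coffman Jr, E. G., and Sethi, R. (1974). Scheduling independent tasks to reduce mean finishing time. *Commun ACM*, 17(7):382–387.

Bülbül, K. and Şen, H. (2017). An exact extended formulation for the unrelated parallel machine total weighted completion time problem. *J Sched*, 20:373–389. Manuscript dated March 7, 2016.

Chen, Z.-L. and Powell, W. B. (1999). Solving parallel machine scheduling problems by column generation. *INFORMS J Comput*, 11(1):78–94.

Cygan, M., Pilipczuk, M., Pilipczuk, M., and Wojtaszczyk, J. O. (2014). Scheduling partially ordered jobs faster than $2^n$. *Algorithmica*, 68:692–714.

Davenport, H. and Schinzel, A. (1965). A combinatorial problem connected with differential equations. *Amer J Math*, 87:684–694.

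Dhar, A., Dürr, A., Ghazy, A., Greilhuber, J., and Węgrzycki, K. (2026). Faster exponential algorithms for multi-machine scheduling problems. arXiv:2608.12224.

Gurevich, Y. and Shelah, S. (1987). Expected computation time for Hamiltonian path problem. *SIAM J Comput*, 16(3):486–502.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley.

Held, M. and Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *J SIAM*, 10(1):196–210.

Hermelin, D., Koana, T., and Shabtay, D. (2025). Faster minimization of total weighted completion time on parallel machines. arXiv:2502.13631.

Horowitz, E. and Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *J ACM*, 21(2):277–292.

Jansen, K., Land, F., and Land, K. (2016). Bounding the running time of algorithms for scheduling and packing problems. *SIAM J Discrete Math*, 30(1):343–366.

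Jukna, S. and Sergeev, I. (2013). Complexity of linear Boolean operators. *Found Trends Theor Comput Sci*, 9(1):1–123.

Lawler, E. L. and Moore, J. M. (1969). A functional equation and its application to resource allocation and sequencing problems. *Manage Sci*, 16(1):77–84.

Lenté, C., Liedloff, M., Soukhal, A., and T'kindt, V. (2014). Exponential algorithms for scheduling problems. Technical report, Université de Tours.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Nederlof, J. (2016). Finding large set covers faster via the representation method. In *Proceedings of ESA 2016*.

Nederlof, J., Pawlewicz, J., Swennenhuis, C. M. F., and Węgrzycki, K. (2023). A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics. *SIAM J Comput*, 52(6):1369–1412.

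Plateau, M.-C. and Rios-Solis, Y. A. (2010). Optimal solutions for unrelated parallel machines scheduling problems using convex quadratic reformulations. *Eur J Oper Res*, 201(3):729–736.

Şen, H. and Bülbül, K. (2015). A strong preemptive relaxation for weighted tardiness and earliness/tardiness problems on unrelated parallel machines. *INFORMS J Comput*, 27(1):135–150.

Skutella, M. (2001). Convex quadratic and semidefinite programming relaxations in scheduling. *J ACM*, 48(2):206–242.

Smith, W. E. (1956). Various optimizers for single-stage production. *Nav Res Log*, 3(1-2):59–66.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor Comput Sci*, 348(2-3):357–365.

Zamir, O. (2021). Breaking the $2^n$ barrier for 5-coloring and 6-coloring. In *Proceedings of ICALP 2021*.

## Appendix A. Proof of Lemma 3.2

The argument combines the halving of job sets, as in Gurevich and Shelah (1987), with the counting of breakpoints used by Gusfield (1980) for parametric shortest paths.

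**Proof.** We first bound the lower envelope of $N$ segments on the integers. Label each covered integer by the segment of least value there, breaking ties by index. Read the labels from left to right and merge equal neighbors. Each merged group is an interval of integers, because the domain of a segment is an interval.

The resulting sequence contains no alternation $u,u',u,u',u$ of two labels. Indeed, the three middle positions would lie in the domains of both segments, and on their common domain the better of two affine functions changes at most once. A sequence on $N$ symbols with no equal neighbors and no such alternation has length $O(N\log(2N))$ (Davenport and Schinzel, 1965).

Two envelopes can be merged in time linear in their sizes, with one integer division for each crossing. Divide and conquer therefore computes the envelope with $O(N\log^2(2N))$ operations.

Put $\nu=n+\log_2(2q)$ and $\Lambda=C\nu^4$, where $C$ is a sufficiently large absolute constant. For $s=|S|\ge1$, we claim that both the number of segments and the number of operations are at most

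$$T(s)=q\,4^s\Lambda^{\lceil\log_2s\rceil+1}.$$

For $s=1$, the function is the envelope of at most $q$ shifted input segments, and the claim holds.

For $s\ge2$, apply (4) with $i=\lfloor s/2\rfloor$. There are at most $2^s$ choices of $A$. For each choice we compute two functions recursively and add them. Their sum has at most $2T(\lceil s/2\rceil)$ segments. Since $\lceil\log_2\lceil s/2\rceil\rceil=\lceil\log_2s\rceil-1$, the total number of segments is at most

$$N=2^{s+1}T(\lceil s/2\rceil)\le4T(s)/\Lambda.$$

The size of their envelope and the total work, including the recursive calls, are both $O(N\log^2(2N))$. Furthermore $\log(2N)=O(\nu\log\Lambda)$, so $\log^2(2N)=O(\nu^4\log^2C)$. Both quantities are therefore $O(T(s)\log^2C/C)$, which is at most $T(s)$ for large $C$. This proves the claim.

Take $\Gamma=q\Lambda^{\lceil\log_2n\rceil+1}$. Then

$$\log\Gamma=\log q+O(\log^2\nu)=O\big(\log^2(2n)+\log(2q)\big),$$

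as required. The empty set needs one segment. □

## Appendix B. Proof of Lemma 3.4

**Proof.** For every positive probability vector $(\pi_1,\pi_2,\pi_3)$, the multinomial theorem gives

$$\binom{n}{n_1,n_2,n_3}\le\pi_1^{-n_1}\pi_2^{-n_2}\pi_3^{-n_3}. \tag{7}$$

Apply (7) to $X_i$ with the vector $(5,4,7)/16$:

$$X_i\le\bar X_i:=(16/5)^x\,4^i\,(16/7)^{s-i+z}.$$

The binomial theorem gives $4^{\alpha-i}\binom{s-i}{\beta}\le5^{s-i}$. Applying (7) with the vector $(23,4,14)/41$, we obtain

$$Y_i\le5^{s-i}\binom{n}{x+i,\ s-i,\ z}\le\bar Y_i:=(41/23)^{x+i}\,(205/4)^{s-i}\,(41/14)^z.$$

Direct calculation shows that

$$\Big(\frac{16}5\Big)^6\frac{41}{23}<1915,\qquad 4^6\,\frac{41}{23}<7309,\qquad\Big(\frac{16}7\Big)^6\frac{205}4<7309,\qquad\Big(\frac{16}7\Big)^6\frac{41}{14}<418.$$

Also $1915\cdot7309\cdot418<1802^3$ and $1802<\gamma^7$. Since $x\le z$, $s\le z$ and $x+s+z=n$, every $i$ satisfies

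$$\bar X_i^{\,6}\,\bar Y_i\le1915^x\,7309^s\,418^z\le1802^n\Big(\frac{1915\cdot7309\cdot418}{1802^3}\Big)^z\le\gamma^{7n}. \tag{8}$$

Let $i$ be the least index in $\{0,\dots,\alpha\}$ with $\bar X_i\ge\gamma^n$, or let $i=\alpha$ if there is none.

If $i=0$, then $X_i=\binom nx\le2^n$. If $i>0$, then $X_i\le\frac74\bar X_{i-1}<2\gamma^n$. This proves the first bound.

If $\bar X_i\ge\gamma^n$, then (8) gives $Y_i\le\gamma^n$. Otherwise $i=\alpha$, and (7) with the vector $(7,4,9)/20$ yields

$$Y_\alpha=\binom{n}{x+\alpha,\ \beta,\ z}\le(20/7)^{x+\alpha}\,5^\beta\,(20/9)^z.$$

Here $20/7<\gamma<5$ and $\beta\le s/2\le z/2$. Consequently,

$$Y_\alpha\le\gamma^n\Big(\frac{5\,(20/9)^2}{\gamma^3}\Big)^{z/2}\le\gamma^n,$$

because $5(20/9)^2<24.7<\gamma^3$. □

## Appendix C. Pseudo-Code for Theorem 2.1

**Algorithm 1:** Solving *Rm-TWCT* by Monge matrix searching.

1. Set $g_1(U)=f_1(U)$ for all $U\subseteq J$.
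2. For $k=2,\dots,m$:
   1. Index the jobs in the WSPT order of machine $k$, and tabulate $p(S)$, $w(S)$ and $f(S)$.
   2. Set $g_k(U)=\infty$ for all $U\subseteq J$.
   3. For each $M\subseteq J$:
      - List the sets $A\subseteq M^-$ by non-decreasing $p(A)$.
      - List the sets $B\subseteq M^+$ by non-increasing $w(B)$.
      - Find the column minima of (3) by Lemma 2.1, evaluating entries only when requested.
      - For each column $B$, replace $g_k(M\cup B)$ by the column minimum if that is smaller.
3. Trace (1) backwards from $g_m(J)$, and sequence the jobs of each machine by the WSPT rule.
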